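# One-Hidden-Layer Feedback in Bilinear-Quadratic Stochastic Control: A Nearly Sharp Threshold on the Number of Controls for One Stage, and the Curse of Dimensionality for Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many units a one-hidden-layer network needs to control a bilinear stochastic system with quadratic costs, up to a loss $\varepsilon$ at every initial state. For one-stage problems on the unit ball with $d$ states, $m\le d$ controls and gain $L\ge1$, the worst-case number lies between $m^{cL\log(1/\varepsilon)}$ and $d^3m^{CL\log(1/\varepsilon)}$, provided that $\varepsilon\le(CL)^{-6}$ and $L\log(1/\varepsilon)\le m^{1/20}$. For one stage and fixed gain, a size polynomial in $d$ and $1/\varepsilon$ suffices if $m\log m=O(\log d)$, and only if $m=O(\log d)$. With two stages, a single control can produce the curse of dimensionality. For $d\ge6$ we give a problem with dimension-independent coefficients in which $n$ units lose at least $c\,d^{-7}n^{-12/(d-5)}$. This disproves a bound of order $n^{-1/2}$ stated by Gnecco and Sanguineti. The lower bounds allow arbitrary weights and arbitrary locally bounded Borel activation functions.

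**Keywords:** stochastic optimal control, bilinear systems, neural networks, ridge functions, lower bounds.

## 1 Introduction

In many controlled systems the effect of an action is proportional to the state. Harvesting rates, portfolio weights and valve openings act in this way. The resulting models are bilinear, and their optimal closed-loop control functions are nonlinear even when the costs are quadratic. It is therefore natural to approximate them by neural networks, and to ask how large the networks must be.

Gnecco and Sanguineti [9] consider such problems with smooth convex costs and a finite horizon. They state that sigmoidal networks with $n$ hidden units achieve a loss of order $n^{-1/2}$, and conclude that the required size does not grow exponentially with the number $d$ of states. Their bounds contain constants $C_{t,j}$ whose dependence on the dimensions is not estimated.

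We investigate how far this conclusion can be made quantitative for quadratic costs. For one-stage problems of bounded gain on the unit ball, the decisive parameter turns out to be the number $m$ of *controls*. The state dimension costs at most a factor $d^3$. The controls cost a power of $m$, whose exponent we determine up to a constant factor in the range given in the abstract. Polynomial size is lost between $m\asymp\log d/\log\log d$ and $m\asymp\log d$, and for $m=d$ the constants $C_{t,j}$ can be exponential in $d$. For two stages the rate $n^{-1/2}$ itself fails, already with $m=1$.

The closest earlier lower bounds are depth separations [4, 8, 10, 14, 15]. They use specially designed targets that are nonsmooth, or whose oscillation or domain grows with the dimension, and several restrict the weights. The preprint [6] treats arbitrary ridge profiles by a matrix-rank test. Ridge approximation of radial functions is studied in [11], and [7] gives lower bounds for policies that are exponential in the horizon. Our one-stage targets are rational functions on the unit ball whose derivatives have dimension-independent operator norms. We know of no earlier bounds that match in the exponent for this class, or that locate a threshold in $m$.

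Several tools are borrowed. Working on a product of spheres follows Daniely [4], and our rank argument is of the same kind as those in [6, 13]. The link between Chebyshev polynomials and sums over walks is standard in random matrix theory [16]. Counting Wick pairings by comparison with a smaller matrix is in the spirit of [1]. The upper bound rests on Barron's theorem and on his observation that Gaussians have small Fourier moments [2, 3]; see [14] for a related result on radial functions.

Section 2 gives the model. Section 3 states the lower bounds. Section 4 proves the upper bound and derives the threshold. Section 5 discusses what remains open. The lower bounds are proved in the Appendix.

## 2 The model of bilinear-quadratic control

Throughout, $|\cdot|$ is the Euclidean norm, matrices carry the operator norm, and $c,C$ are positive absolute constants that may change from line to line.

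The system is $x_{t+1}=f_t(x_t,u_t,\xi_t)$, $t=0,\dots,N-1$, with $x_t\in X_t\subset\mathbb R^d$, $u_t\in U_t\subset\mathbb R^m$ and independent noises $\xi_t\in\Xi_t$. One minimizes the expectation of $\sum_{t<N}h_t(x_t,u_t,\xi_t)+h_N(x_N)$. We write $J_t^\circ$ for the optimal cost-to-go functions. The hypotheses of [9, Section 2 and Assumption 3.1] are as follows.

**Assumption 2.1** *For an integer $s\ge2$:*

*(i) the sets $\Xi_t,X_t,U_t$ are compact with nonempty interior, $X_t$ and $U_t$ are convex, and $X_{t+1}=f_t(X_t\times U_t\times\Xi_t)$;*

*(ii) the noise densities, the $f_t$ and the costs are of class $\mathcal C^s$;*

*(iii) $f_t$ is affine in $x_t$ and in $u_t$ separately;*

*(iv) $h_N$ is strongly convex, and each other $h_t$ is convex in $(x_t,u_t)$ and strongly convex in $u_t$;*

*(v) there are continuous optimal control functions $g_t^\circ$ that map $\operatorname{int}X_t$ into $\operatorname{int}U_t$.*

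Let $Q(x,u)$ be the expected cost of applying $u$ at the initial state $x$ and acting optimally afterwards. For a first-stage control function $F$, put
$$\ell(F):=\sup_{x\in X_0}\big[Q(x,F(x))-J_0^\circ(x)\big].$$
Every policy that starts with $F$ has supremum-norm loss at least $\ell(F)$, with equality if $N=1$.

A *ridge sum with $n$ terms* is a function $F(x)=\sum_{i=1}^n\varphi_i(\langle a_i,x\rangle)$, with $a_i\in\mathbb R^d$ and locally bounded Borel functions $\varphi_i:\mathbb R\to\mathbb R^m$. A network with one hidden layer of $n\ge1$ units and affine outputs is such a sum.

**Definition 2.1** *For $L\ge1$, the class $\mathcal P(d,m,L)$ consists of the one-stage problems satisfying Assumption 2.1 in which $X_0$ and $U_0$ are the closed unit balls and*
$$Q(x,u)=|u|^2+|A(x)u+b(x)|^2+q_0(x).\tag{1}$$
*Here $A$ and $b$ are affine in $x$, have any number of rows, and satisfy $\|A(x)\|\le L$ and $|b(x)|\le1$ on $X_0$. We call $L$ the gain.*

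The form (1) results from bilinear dynamics, the control cost $|u|^2$ and a positive definite quadratic final cost. The noise may be additive or multiplicative.

Conversely, every such pair $(A,b)$ with $d$ rows occurs. Let $\xi_0=(\tau,\zeta)$ be uniform on the product of $[0,1]$ and the unit ball, and take
$$f_0=\tau(A(x)u+b(x))+(1-\tau)(L+1)\zeta,\qquad h_0=|x|^2+|u|^2,\qquad h_1=3|x|^2.$$
Then $X_1$ is the ball of radius $L+1$, and (1) holds. The minimizer of (1) is
$$g^\circ=-(I+A^TA)^{-1}A^Tb,\qquad |g^\circ|\le\tfrac12,\tag{2}$$
so Assumption 2.1 holds for every $s$. Moreover,
$$|u-g^\circ(x)|^2\le Q(x,u)-J_0^\circ(x)\le2L^2|u-g^\circ(x)|^2\qquad(u\in\mathbb R^m).\tag{3}$$

Let $n_{\rm ridge}(d,m,L,\varepsilon)$ be the least $n\ge1$ such that every problem in $\mathcal P(d,m,L)$ admits a ridge sum $F$ with $n$ terms and $\ell(F)\le\varepsilon$. Here $F$ may even leave $U_0$.

A *sigmoidal function* $\sigma$ is a bounded Borel function with limits $0$ at $-\infty$ and $1$ at $+\infty$. Define $n_\sigma(d,m,L,\varepsilon)$ in the same way, using one-hidden-layer $\sigma$-networks with values in $U_0$ and counting the units of all $m$ components together. Then $n_{\rm ridge}\le n_\sigma$.

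## 3 Limits on the accuracy of suboptimal solutions

The first lower bound needs only unit gain. It remains informative down to accuracies that are exponentially small in $m$.

**Theorem 3.1** *There is $c>0$ such that, for $d\ge m$, $L\ge1$ and $0<\varepsilon\le c$,*
$$n_{\rm ridge}(d,m,L,\varepsilon)\ge\Big(\frac{c\,m}{\log(1/\varepsilon)}\Big)^{c\log(1/\varepsilon)}.$$

The second holds in a smaller range, and shows that the exponent grows linearly with the gain. In both theorems the hard problems are found among systems with Gaussian random coefficients.

**Theorem 3.2** *There are $c,C>0$ such that, if $d\ge m$, $L\ge1$, $0<\varepsilon\le(CL)^{-6}$ and $L\log(1/\varepsilon)\le m^{1/20}$, then*
$$n_{\rm ridge}(d,m,L,\varepsilon)\ge m^{cL\log(1/\varepsilon)}.$$

We now turn to two stages and one control. Write $x=(x',x'')\in\mathbb R^{d-1}\times\mathbb R$. Let $X_0$ be the unit ball and $U_0=U_1=[-1,1]$. Let each $\xi_t=(\tau,\zeta)$ be uniform on the product of $[0,1]$ and the unit ball of $\mathbb R^{d-1}$. Set
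$$\begin{gathered}f_0=\big(\tau ux'+(1-\tau)\zeta,\ u\big),\qquad f_1=(\zeta,\ 1-x''u),\\ h_0=|x|^2+u^2,\qquad h_1=3|x|^2+\tfrac92u^2,\qquad h_2=\tfrac92|x|^2.\end{gathered}\tag{4}$$

**Theorem 3.3** *For $d\ge6$, problem (4) satisfies Assumption 2.1 for every $s$. Every ridge sum $F:X_0\to U_0$ with $n$ terms has*
$$\ell(F)\ge c\,d^{-7}n^{-12/(d-5)}.$$
*In particular, a loss of at most $2^{-12}c\,d^{-7}$ requires $n\ge2^{d-5}$.*

For $d\ge30$ this contradicts [9, Theorem 4.3], whatever its constants. The cause lies in [9, Theorem 3.2], which asserts that the $J_t^\circ$ are convex and the $g_t^\circ$ smooth. In (4), $J_1^\circ$ is not convex and $g_0^\circ$ is not Lipschitz. The matrix (34) in the proof of that theorem omits the bilinear term $\nabla J^\circ_{t+1}\cdot\nabla^2_{2,1}f_t$, which does appear in formula (28) of [9].

## 4 Suboptimal solutions via neural networks with few controls

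We use Barron's uniform bound [2], in the form recorded in [9, Theorem 4.1].

**Theorem 4.1** *Let $\sigma$ be sigmoidal. Let $f(x)=\int e^{i\langle\omega,x\rangle}\mu(d\omega)$ be real-valued on $\mathbb R^d$, with $\int|\omega|\,|\mu|(d\omega)\le K$. For each $n\ge1$, some one-hidden-layer $\sigma$-network with $n$ units is within $120Kd/\sqrt n$ of $f$ on the unit ball.*

For such Fourier integrals put $\|f\|_*:=\int(1+|\omega|/\sqrt d)\,|\mu|(d\omega)$. This norm is submultiplicative, because its weight is. By Theorem 4.1, accuracy $\eta$ is achieved with
$$\big\lceil120^2d^3\|f\|_*^2/\eta^2\big\rceil\quad\text{units}.\tag{5}$$

An *atom* is a function $q(x)=|Mx+v|^2$ that is at most $1$ on the unit ball; this forces $\|M\|\le1$. A *$(j,W)$-sum* is a linear combination of products of at most $j$ atoms, with coefficients of total absolute value at most $W$. The next lemma approximates such sums at a price independent of $d$.

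**Lemma 4.1** *Let $W\ge1$ and $0<\eta<1$. On the unit ball, every $(j,W)$-sum is within $\eta$ of a real function $f$ with $\|f\|_*\le(2^jW/\eta)^{10}$.*

**Proof.** If $q$ is an atom and $G$ is a standard Gaussian vector, then $e^{-q(x)}=\mathbb E\,e^{i\sqrt2\langle G,Mx+v\rangle}$ and $\mathbb E|M^TG|\le\sqrt d$. So $w=1-e^{-q}$ satisfies $\|w\|_*\le4$. On the ball, $0\le w\le1-1/e\le(4/5)^2$.

Expand a product of at most $j$ atoms as
$$\prod_iq_i=\prod_i\big(-\log(1-w_i)\big)=\sum_\alpha c_\alpha w^\alpha.$$
Here $c_\alpha\ge0$ and $\sum_\alpha c_\alpha(4/5)^{|\alpha|}\le(\log5)^j\le2^j$. Keeping the terms with $|\alpha|<K$ gives error at most $2^j(4/5)^K$ and norm at most $2^j5^K$. Choose the real number $K$ by $(5/4)^K=2^jW/\eta$, use $5\le(5/4)^8$, and sum over the products. □

The optimal control depends on the state only through inner products of the columns of $A$ and $b$. This leads to the following bound.

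**Theorem 4.2** *For every sigmoidal $\sigma$, all $d,m\ge1$, $L\ge1$ and $0<\varepsilon<1$,*
$$n_\sigma(d,m,L,\varepsilon)\le d^3\min\big\{(2m)^{CL\log(2L/\varepsilon)},\ (2mL)^{Cm}\varepsilon^{-C}\big\}.$$

**Proof.** Put $\delta=\sqrt\varepsilon/(2L)$ and $\eta=\delta/(4\sqrt m)$. By (2) and (3), a network within $\delta$ of $g^\circ$ takes values in $U_0$ and has loss at most $\varepsilon$.

Let $S=A^TA/L^2$ and $v=A^Tb/L$. Each of their entries is the inner product of two affine maps $a,a'$ bounded by $1$ on the ball. Since $\langle a,a'\rangle=|\frac{a+a'}2|^2-|\frac{a-a'}2|^2$, each entry is a $(1,2)$-sum.

*First bound.* Let $k=\lceil L\log(2/\delta)\rceil$ and let $T_k$ be the Chebyshev polynomial of the first kind. Put
$$R(t)=\frac{T_k(1-2t)}{T_k(1+2/L^2)},\qquad \pi(t)=\frac{1-R(t)}{1+L^2t}.$$
On $[0,1]$ we have $|R|\le\min\{1,2e^{-k/L}\}$. Since $R(-1/L^2)=1$, the function $\pi$ is a polynomial of degree $k-1$. It is bounded by $2$ on $[0,1]$, so its coefficients have total absolute value at most $C^k$.

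Now $g^\circ+L\pi(S)v=R(S)g^\circ$, which has norm at most $\delta/2$. Each component of $L\pi(S)v$ is a $(k,L(Cm)^k)$-sum. Apply Lemma 4.1 and then (5) to each component, both with accuracy $\eta$. The total error is at most $\delta$, and the number of units is at most $d^3(2m)^{Ck}$.

*Second bound.* By Cramer's rule, each component of $g^\circ$ is an $(m,(3mL^2)^m)$-sum divided by $\Delta=\det(I+A^TA)\ge1$. For independent standard Gaussian vectors $G,G'$,
$$\Delta(x)^{-1/2}=\mathbb E\,e^{-|A(x)G|^2/2}=\mathbb E\,e^{i\langle G',A(x)G\rangle}.$$
The linear part of $x\mapsto A(x)G$ has norm at most $L|G|$, so the frequency in this representation has mean square at most $dmL^2$. Hence $\|1/\Delta\|_*\le(1+L\sqrt m)^2$.

Apply Lemma 4.1 to the numerator and multiply by $1/\Delta$. The result is within $\eta$ of the component and has norm at most $(2mL)^{Cm}\varepsilon^{-C}$. Conclude by (5). □

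Combining the upper and lower bounds gives the main one-stage result.

**Theorem 4.3** *Let $n$ denote either $n_{\rm ridge}$ or $n_\sigma$, and let $m\le d$.*

*(i) Under the hypotheses of Theorem 3.2,*
$$m^{cL\log(1/\varepsilon)}\le n(d,m,L,\varepsilon)\le d^3m^{CL\log(1/\varepsilon)}.$$

*(ii) For each $a>0$ there are $\kappa>0$ and $m_0$ with the following property. If $m\ge m_0$ and $n(d,m,1,\varepsilon)\le K\varepsilon^{-a}$ for all $\varepsilon\in(0,1)$, then $K\ge e^{\kappa m}$.*

*(iii) Fix $L\ge1$ and let $m=m(d)$. Then $n(d,m,L,\varepsilon)$ is bounded by a polynomial in $d$ and $1/\varepsilon$ if $m\log m=O(\log d)$, and only if $m=O(\log d)$.*

**Proof.** Part (i) follows from Theorems 3.2 and 4.2.

For (ii), take $c$ from Theorem 3.1 and define $\kappa$ by $c\log(c/\kappa)=a+1$. For large $m$ and $\varepsilon=e^{-\kappa m}$, that theorem gives $n\ge\varepsilon^{-a-1}$.

In (iii), sufficiency follows from the second bound of Theorem 4.2. Necessity follows from (ii) with $K$ polynomial in $d$. □

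## 5 Discussion

For the class $\mathcal P(d,m,L)$, the control function (2) is smooth, so the approximation rate $n^{-1/2}$ of [9, Theorem 4.2] holds. Its constants, however, can be exponentially large. If $C_{0,j}\le K$ throughout $\mathcal P(d,d,1)$, with $K\ge1$, then that theorem and (3) give $n_{\rm ridge}(d,d,1,\varepsilon)\le Cd^4K^2/\varepsilon$. Theorem 4.3 (ii) then forces $K\ge e^{cd}$ for large $d$. Accepting a slower algebraic rate does not remove the exponential constant.

On the other hand, Theorem 4.2 gives a quantitative form of the conclusion of [9] for one stage and few controls. Theorem 3.3 shows that it does not extend to two stages.

A factor $\log\log d$ separates the two conditions in Theorem 4.3 (iii), and we have not closed this gap. We do not claim that the factor $d^3$, or the numbers $7$ and $12$ in Theorem 3.3, are optimal. All our lower bounds concern one hidden layer. Deeper networks can emulate the matrix inversion in (2) efficiently [12].

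## Appendix

Let $\mathbb S$ be the unit sphere of $\mathbb R^p$, $p\ge3$, with its uniform probability measure. For $\mathbb R^m$-valued functions of $(y,z)\in\mathbb S\times\mathbb S$, we write $(\cdot,\cdot)_2$ and $\|\cdot\|_2$ for the $L^2$ inner product and norm. We write $\|\Theta\|_{\rm op}$ for the norm of the operator $f\mapsto\int\Theta(y,\cdot)f(y)\,dy$ from $L^2(\mathbb S)$ to $L^2(\mathbb S;\mathbb R^m)$. Finally, $\Pi_j$ is the projection, in the variable $y$, onto spherical harmonics of degree $j$.

**Lemma A.1** *(i) If a bounded Borel function $f$ on $\mathbb S$ depends only on one or two linear forms, then $\Pi_jf$ is a polynomial of degree at most $j$ in those forms.*

*(ii) If $F(y,z)$ is a ridge sum with $n$ terms and $\Theta(y,z)$ is a polynomial of degree at most $k$ in $y$, then*
$$|(F,\Theta)_2|\le\sqrt{n(k+1)}\,\|F\|_2\,\|\Theta\|_{\rm op}.$$

**Proof.** (i) Let $V$ be the span of the vectors defining the forms. The polynomial $\Pi_jf$ is invariant under the orthogonal maps that fix $V$ pointwise. So it is a polynomial in the projection $y_V$ and in $|y-y_V|^2$. On $\mathbb S$, the latter equals $1-|y_V|^2$.

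(ii) Let $\Pi=\sum_{j\le k}\Pi_j$. By (i), all components of $\Pi F(\cdot,z)$ lie in one space $E$ of dimension at most $n(k+1)$, independent of $z$. With $\Pi_E$ the projection onto $E$, we have $(F,\Theta)_2=(\Pi F,\Pi_E\Theta)_2$. Summing over an orthonormal basis of $E$ gives $\|\Pi_E\Theta\|_2^2\le\dim E\,\|\Theta\|_{\rm op}^2$. □

**The random system.** Let $m\ge6$ and $p=\lfloor m/2\rfloor$. For $1\le a<b\le m$, take independent standard Gaussian vectors $G_{ab}\in\mathbb R^{2p}\subset\mathbb R^d$. Let $H(x)$ be the symmetric $m\times m$ matrix with zero diagonal and entries $\langle G_{ab},x\rangle/\sqrt m$. Let $e_1$ be the first basis vector of $\mathbb R^m$. Our problems have $A=\gamma H$ for a scalar $\gamma$, and $b=e_1$, both padded with zero rows.

Put $\Gamma=\sup_{|x|\le1}\|H(x)\|$. For unit vectors $x,v,w$, the variable $\langle v,H(x)w\rangle$ is centered Gaussian with variance at most $2/m$. A union bound over three $\frac16$-nets gives $\mathbb P(\Gamma>t)\le2\cdot13^{3m}e^{-mt^2/16}$. Hence there is an absolute constant $\Lambda\ge1$ with
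$$\mathbb E\big[\Gamma^{2m}\mathbf 1_{\Gamma>\Lambda}\big]\le e^{-8m}.\tag{6}$$

We evaluate functions of the state at $x=(y,z,0)/\sqrt2$, with $y,z\in\mathbb S$. There $H=Y(y)+Z(z)$. For fixed $y,z$, the entries of $Y$ and $Z$ above the diagonal are independent $N(0,1/(2m))$ variables.

A *path* of length $k$ is a sequence of $k+1$ distinct elements of $\{1,\dots,m\}$ that starts at $1$. Let $H_P$ be the product of the entries of $H$ along the path $P$. Define $\Psi_k\in\mathbb R^m$ by
$$(\Psi_k)_a=\sum_{P\text{ of length }k\text{ ending at }a}H_P .$$
Substituting $H=Y+Z$ splits $\Psi_k$ into $2^k$ terms, indexed by words in the letters $Y,Z$. Let $\Theta_k$ be the sum of the terms whose word changes letter at least $(k-1)/2$ times. At least half of the words qualify.

A product of distinct independent centered Gaussians is orthogonal to each monomial that omits one of them. Also, a walk of length $k$ from $1$ that uses all the edges of a path of length $k$ is that path. Thus, for fixed $y,z$ and with $\nu_k=\prod_{i=1}^k(1-i/m)$,
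$$\begin{gathered}\mathbb E|\Psi_k|^2=\nu_k,\qquad \mathbb E\langle H^ke_1,\Theta_k\rangle=\mathbb E|\Theta_k|^2\in[\nu_k/2,\,1],\\ \mathbb E\langle H^je_1,\Theta_k\rangle=0\ \ (j<k),\qquad \mathbb E\langle\Psi_j,\Theta_k\rangle=0\ \ (j\ne k).\end{gathered}\tag{7}$$

The next lemma is the main estimate. Frequent changes of letter make $\Theta_k$ small as an operator.

**Lemma A.2** *For $2\le k\le m/6$, one has $\mathbb E\|\Theta_k\|_{\rm op}\le(Ck/m)^{k/32}$.*

**Proof.** The fourth power of the operator norm is at most the sum of the fourth powers of the singular values, which equals
$$\int\langle\Theta_k(y,z),\Theta_k(y',z)\rangle\,\langle\Theta_k(y',z'),\Theta_k(y,z')\rangle\,dy\,dy'\,dz\,dz'.\tag{8}$$
Expand the four factors, in this order, over paths $P_1,\dots,P_4$ and their words. The paths $P_1,P_2$ have the same endpoint, and so do $P_3,P_4$. Fix the four words; there are at most $16^k$ choices.

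*Gluings.* Wick's formula expresses the expectation as a sum over pairings of the $4k$ steps. Paired steps must use the same edge and the same letter, so they lie on different paths. A *gluing* is a pairing together with a relative orientation for each pair.

A gluing, together with the conditions on starting points and endpoints, partitions the positions along the four paths into classes that must carry the same vertex. Consider a gluing that contributes. Since paths never return to $1$, the four initial positions form one class. The other $4k$ positions form $V$ classes, each of size at least two. Put $D=2k-V\ge0$. At most $m^V$ quadruples of paths fit the gluing.

Call a pair of steps *aligned* in the following cases:

- its letter is $Y$, and it joins $P_1$ to $P_4$ or $P_2$ to $P_3$;
- its letter is $Z$, and it joins $P_1$ to $P_2$ or $P_3$ to $P_4$.

An aligned pair has covariance $1/(2m)$. Any other pair has an additional factor $\langle y,y'\rangle$ or $\langle z,z'\rangle$. Let $j\le2k$ be the number of non-aligned pairs. We have $\int|\langle y,y'\rangle|^i\,dy\le(i/p)^{i/2}$ and $p\ge m/3$. So the gluing contributes at most
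$$m^{-D}(6k/m)^{j/2}\le k^{-D}(6k/m)^{D+j/2}\tag{9}$$
to the expectation of (8).

*A lower bound on $D+j/2$.* At least $2(k-1)$ positions lie between two steps with different letters. Since $D$ is the sum of $(\text{size}/2-1)$ over the $V$ classes, at most $6D$ of these positions lie in classes of size three or more.

Suppose one of these positions lies in a class of size two. Both adjacent steps are then paired with steps of one and the same other path. No two paths are aligned for both letters, so one of these two pairs is non-aligned. Each pair is adjacent to at most four positions. Hence $2(k-1)\le6D+4j$, which gives
$$D+j/2\ge(k-1)/4\ge k/8.\tag{10}$$

*Summing over gluings.* Let $M$ be a symmetric centered Gaussian $k\times k$ matrix with $\mathbb EM_{ab}M_{a'b'}=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})/k$. By [5, Theorem II.11],
$$\mathbb P(\|M\|>2+t)\le2e^{-kt^2/4}.\tag{11}$$
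Wick's formula writes $\mathbb E|M^ke_1|^4$ as a sum of positive terms over all gluings, and each gluing considered above has the term $k^{V-2k}=k^{-D}$. Therefore $\sum k^{-D}\le\mathbb E\|M\|^{4k}\le C^k$.

With (9) and (10), this gives $\mathbb E\|\Theta_k\|^4_{\rm op}\le C^k(6k/m)^{k/8}$. Jensen's inequality concludes the proof. □

**Proof of Theorem 3.1.** It suffices to treat $L=1$. Put $\lambda=\log(1/\varepsilon)$. We may assume $\lambda\le cm$, since otherwise the claim is trivial.

Let $\theta=1/(300\Lambda)$, and let $k$ be the largest odd integer with $\sqrt\varepsilon\le\theta^{2k}$. For small $c$ we have $3\le k\le m/6$, and $k$ lies between two positive constant multiples of $\lambda$. Let $n=n_{\rm ridge}(d,m,1,\varepsilon)$.

Suppose that $\Gamma\le\Lambda$. Then $A=H/\Lambda$ and $b=e_1$ define a problem in $\mathcal P(d,m,1)$. By (3), some ridge sum $F$ with $n$ terms is within $\sqrt\varepsilon$ of $g^\circ$ on the ball. For $|x|\le1$ and $|t|\le\theta$,
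$$g^\circ(tx)=\sum_{j\text{ odd}}(-1)^{(j+1)/2}\,t^jA(x)^je_1,$$
and the terms with $j>2k$ have total norm at most $\theta^{2k}$.

Let $t_i=\theta i/k$ for $|i|\le k$. Let $\beta_i$ be the weights for which $\sum_i\beta_iP(t_i)$ is the coefficient of $t^k$ in any polynomial $P$ of degree at most $2k$. Lagrange's formula gives
$$\sum_i|\beta_i|\le\theta^{-k}\sum_i\frac{(2k)^{2k}}{(k+i)!\,(k-i)!}\le(30/\theta)^k.$$
The function $\widetilde F(x)=(-1)^{(k+1)/2}\Lambda^k\sum_i\beta_iF(t_ix)$ is a ridge sum with the same $n$ directions as $F$. On the ball,
$$|\widetilde F(x)-H(x)^ke_1|\le\Lambda^k(30/\theta)^k\cdot2\theta^{2k}=2\cdot10^{-k}.$$
In particular $|\widetilde F|\le2\Lambda^k$. By Lemma A.1,
$$(H^ke_1,\Theta_k)_2\le2\cdot10^{-k}\|\Theta_k\|_2+2\Lambda^k\sqrt{n(k+1)}\,\|\Theta_k\|_{\rm op}.$$

When $\Gamma>\Lambda$, the left side is at most $\Gamma^k\|\Theta_k\|_2$. Take expectations, and use (6), (7), $\nu_k\ge2^{-k}$ and Lemma A.2:
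$$2^{-k-1}\le2\cdot10^{-k}+e^{-4m}+2\Lambda^k\sqrt{n(k+1)}\,(Ck/m)^{k/32}.$$
The first two terms on the right add up to at most $2^{-k-2}$. Hence $n\ge(cm/k)^{k/16}$, which gives the theorem after decreasing $c$. □

For the dependence on the gain we cannot afford a factor $C^k$ in the accuracy, so we replace powers by Chebyshev polynomials of the second kind. Define $\mathsf U_0=1$, $\mathsf U_1(t)=t$ and $\mathsf U_{j+1}=t\mathsf U_j-\mathsf U_{j-1}$.

**Lemma A.3** *For all sufficiently large $m$, all $j\le m^{1/20}$ and fixed $y,z\in\mathbb S$,*
$$\big(\mathbb E|\mathsf U_j(H)e_1-\Psi_j|^2\big)^{1/2}\le m^{-1/4}.$$

**Proof.** For $i\ge1$, put $R_i=H\Psi_i-\Psi_{i+1}-\Psi_{i-1}$. Multiplication by $H$ adds a step to a path. That step reaches a new vertex, reverses the last step, or closes a cycle. The first case gives $\Psi_{i+1}$. Hence
$$(R_i)_a=\sum_{P'}H_{P'}\sum_{b\notin P'}\Big(H_{ab}^2-\frac1m\Big)-\frac im(\Psi_{i-1})_a+\sum_PH_PH_{\operatorname{end}(P),a}.$$
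Here $P'$ has length $i-1$ and ends at $a$, while $P$ has length $i$ and contains $a$ before its last two vertices.

The terms of the first sum are orthogonal, and their variances, added over all $a$, total at most $2/m$. The last sum has at most $im^i$ terms over all $a$, each a product of $i+1$ distinct entries. For fixed $a$, each product occurs at most twice, once for each orientation of the cycle. Its total variance is thus at most $2i/m$. It follows that $(\mathbb E|R_i|^2)^{1/2}\le4\sqrt{i/m}$.

The difference $D_j=\mathsf U_j(H)e_1-\Psi_j$ vanishes for $j=0,1$. For $j\ge2$, the recurrence gives
$$D_j=\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(H)R_i.$$
On $[-2\cosh t,2\cosh t]$, $t\ge0$, one has $|\mathsf U_l|\le(l+1)e^{lt}$. So on the event $\|H\|\le2+j^{-2}$, each matrix in this sum has norm at most $3j$. This event contributes at most $12j^{5/2}m^{-1/2}\le12m^{-3/8}$ to the root mean square of $D_j$.

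Adding an independent $N(0,2/m)$ diagonal to $H$ gives the ensemble of (11) in dimension $m$. So the complementary event has probability at most $(2+2m)e^{-m/(16j^4)}$. Expanding into monomials and using Hölder's inequality gives $(\mathbb E|D_j|^4)^{1/4}\le2(2m)^j$. By the Cauchy–Schwarz inequality, the complementary event contributes $o(m^{-1})$, uniformly in $j\le m^{1/20}$. □

**Proof of Theorem 3.2.** When $C$ is large, the hypotheses force $m$ to be large. For $L<\Lambda$ the claim follows from Theorem 3.1. So let $\gamma=L/\Lambda\ge1$ and take $A=\gamma H$, $b=e_1$. Then
$$g^\circ=-\phi(H)e_1,\qquad \phi(t)=\frac{\gamma t}{1+\gamma^2t^2}.$$

Define $r\in(0,1)$ by $1/r-r=1/\gamma$, so that $e^{-1/(2\gamma)}\le r\le e^{-1/(3\gamma)}$. Let $k$ be the largest odd integer not exceeding $\frac\gamma2\log(1/\varepsilon)$. For large $C$,
$$2k\le m^{1/20},\qquad \sqrt\varepsilon\le e^{-k/\gamma},\qquad r^k\le\frac1{100\gamma}.$$

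The recurrence for $\mathsf U_j$ gives the identity
$$\frac1{1-wt+w^2}=\sum_{j<2k}w^j\mathsf U_j(t)+\frac{w^{2k}\mathsf U_{2k}(t)-w^{2k+1}\mathsf U_{2k-1}(t)}{1-wt+w^2}.$$
At $w=ir$ the denominator is $(r/\gamma)(1-i\gamma t)$. Taking imaginary parts, we obtain for every real $t$
$$\Big|\phi(t)-\frac r\gamma\sum_{j<2k,\ j\text{ odd}}(-1)^{(j-1)/2}r^j\mathsf U_j(t)\Big|\le r^{2k}\big(|\mathsf U_{2k}(t)|+|\mathsf U_{2k-1}(t)|\big).$$

By (7) and Lemma A.3, the quantity $\mathbb E(\mathsf U_j(H)e_1,\Theta_k)_2$ is zero for $j<k$, at least $\nu_k/2$ for $j=k$, and at most $m^{-1/4}$ in absolute value for $k<j<2k$. Also, $\mathbb E|\mathsf U_j(H)e_1|^2\le4$ for $j\le2k$. For large $m$ we have $\nu_k/2-km^{-1/4}\ge1/3$. Since $r\ge3/5$,
$$|\mathbb E(g^\circ,\Theta_k)_2|\ge\frac{r^k}{5\gamma}-4r^{2k}\ge16r^{2k}\ge16e^{-k/\gamma}.\tag{12}$$

Let $n=n_{\rm ridge}(d,m,L,\varepsilon)$. If $\Gamma\le\Lambda$, the problem belongs to $\mathcal P(d,m,L)$. Then $g^\circ$ is within $\sqrt\varepsilon$ of a ridge sum with $n$ terms, which is bounded by $2$. If $\Gamma>\Lambda$, we use $|g^\circ|\le\frac12$ and (6). Lemmas A.1 and A.2 give
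$$|\mathbb E(g^\circ,\Theta_k)_2|\le\sqrt\varepsilon+e^{-4m}+2\sqrt{n(k+1)}\,(Ck/m)^{k/32}.$$
The first two terms are each at most $e^{-k/\gamma}$. Comparing with (12), we get $n\ge(cm/k)^{k/16}\ge m^{k/20}$ for large $m$. Finally, $k\ge cL\log(1/\varepsilon)$. □

**Proof of Theorem 3.3.** *The optimal policy.* Let $B$ be the unit ball of $\mathbb R^{d-1}$. The state sets are $X_1=B\times[-1,1]$ and $X_2=B\times[0,2]$. Items (i)–(iv) of Assumption 2.1 are immediate. Dynamic programming gives $g_1^\circ(x)=x''/(1+x''^2)$ and, up to additive constants,
$$J_1^\circ(x)=3|x|^2+\frac{9/2}{1+x''^2},\qquad Q(x,u)=|x|^2+(4+|x'|^2)u^2+\frac{9/2}{1+u^2}.$$
As a function of $u^2\in[0,1]$, $Q$ has second derivative at least $9/8$. Its minimizer is
$$T(x)=\Big(\sqrt{\tfrac{9/2}{4+|x'|^2}}-1\Big)_+<1.$$
So $g_0^\circ=\sqrt T$ is continuous, interior and optimal. Since also $|g_1^\circ|\le\frac12$, item (v) holds. Strong convexity in $u^2$ gives
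$$\ell(F)\ge\tfrac12\sup_{X_0}(F^2-T)^2.\tag{13}$$

*Reduction to one variable.* Take $p=d-1$ and evaluate at $x=(\frac{y+z}2,0)$, with $y,z\in\mathbb S$. Then
$$T=\psi(\langle y,z\rangle),\qquad \psi(\rho)=\big((1+\rho/9)^{-1/2}-1\big)_+.$$
By the Funk–Hecke formula, $\Pi_jT$ is a polynomial of degree at most $j$ in $\langle y,z\rangle$, and it is a multiple of the kernel of $\Pi_j$. The rank of $\Pi_j$ is
$$N_j\ge\binom{j+d-3}{j}\ge\binom{j+2}2\Big(1+\frac jd\Big)^{d-5}.$$

For fixed $z$, the function $F^2$ is a sum of $n^2$ functions, each depending on two linear forms in $y$. By Lemma A.1 (i), $\Pi_jF^2(\cdot,z)$ lies in a space $E_j$ of harmonics of degree $j$ that is independent of $z$ and has dimension at most $n^2\binom{j+2}2$. Projecting onto the orthogonal complement of $E_j$ gives
$$\|\Pi_j(T-F^2)\|_2^2\ge\Big(1-\frac{\dim E_j}{N_j}\Big)\|\Pi_jT\|_2^2.$$

Let $k=\lceil d(2n^2)^{1/(d-5)}\rceil$, so that $7\le k\le4d\,n^{2/(d-5)}$. For $j\ge k$ the factor in parentheses is at least $\frac12$. Summing over $j\ge k$ and using (13), we get
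$$\ell(F)\ge\tfrac14\|(\psi-P)(\langle y,z\rangle)\|_2^2$$
for some polynomial $P$ of degree less than $k$.

Put $h=d^{-1/2}$. The density of $\langle y,z\rangle$ is at least $c/h$ on $[-h,h]$. Therefore $\ell(F)\ge c\eta^2$, where $\eta$ is the $L^2[-1,1]$ distance between $\psi(ht)$ and $\widetilde P(t)=P(ht)$.

*The kink at zero.* By the Markov and Nikolskii inequalities, a polynomial $R$ of degree at most $k$ satisfies $|R'(0)|\le4k^3\|R\|_{L^2(I)}$, both for $I=[0,1]$ and for $I=[-1,0]$.

On $[0,1]$ the function $\psi(ht)$ vanishes, so $|\widetilde P'(0)|\le4k^3\eta$. On $[-1,0]$ it equals $(1+ht/9)^{-1/2}-1$. This function has derivative $-h/18$ at zero, and it is within $h9^{-k}$ of its Taylor polynomial of degree $k$. So
$$|\widetilde P'(0)+h/18|\le4k^3(\eta+h9^{-k}).$$
Since $k\ge7$, the two inequalities give $\eta\ge h/(288k^3)$. Hence $\ell(F)\ge c\,d^{-1}k^{-6}\ge c\,d^{-7}n^{-12/(d-5)}$. □
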